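# Optimal rates for variance function estimation from duplicate measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control experiments in quantitative mass spectrometry give two normal measurements of each of $N$ unknown means, with a variance that depends on the mean. Mandel, Askenazi, Zhang and Marto proved that the mixture maximum likelihood estimator of a parametric variance function is consistent. This paper gives a finite-sample bound for the same estimator over any class of variance functions bounded above and below, with fixed or random means, and shows that the estimator attains optimal rates. With $L=\log N/\log\log N$, the rate is $L^{-s}$ for Hölder smoothness $s$, and $R^{-(1/2+o(1))L}$ for functions analytic in an ellipse with parameter $R$. For entire functions of order $\rho$ and well-spread means it is $N^{-1/(\rho+\max(\rho,2))+o(1)}$. Optimal rates for the mixing distribution are also found. In the three parametric models fitted to iTRAQ data, the rate is $N^{-1/2}$ up to a logarithmic factor.

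## 1. Introduction

In proteomic studies based on iTRAQ labeling, a mass spectrometer reports an intensity for each of thousands of peptides. The precision of a report depends on the amount of the peptide, so comparisons between biological samples require the function that links the variance to the mean. This function is learned from a control experiment in which one sample is labeled twice. Each peptide then contributes two measurements and one new unknown mean. Maximizing the likelihood over all these means can be inconsistent [Neyman and Scott (1948)].

Mandel et al. (2013) treat the means as draws from an unknown distribution. Using the theory of Kiefer and Wolfowitz (1956), they prove consistency of the maximum likelihood estimator (MLE) of this distribution and of a finite-dimensional variance parameter. They give no rate, and they leave nonparametric variance functions for future study. The present paper has two aims. The first is to replace their theorem by a finite-sample bound that needs neither a parametric form nor identically distributed means. The second is to show that no other estimator has better rates.

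Other approaches to the problem include the permutation SIMEX method of Carroll and Wang (2008), and the estimators of Wang, Ma and Carroll (2009) and Li and Ma (2024) for parametric variance functions. The closest recent work is by Nandy, Ling and Ignatiadis (2026). They fit the joint distribution of means and variances by maximum likelihood and obtain nearly parametric rates for the resulting $p$-values. Those $p$-values are expressed through the density of the observations, whereas the variance at an unobserved mean is the solution of an inverse problem. To our knowledge, optimal rates for this problem have not been derived.

When the error distribution is known and does not depend on the mean, logarithmic rates are familiar from errors-in-variables regression [Fan and Truong (1993)]. In that setting the scale $L$ appears in the deconvolution of compactly supported distributions [Meister (2007), Wu and Yang (2020)]. We use the combination of polynomial approximation and moment matching developed by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2020).

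Section 2 states the error bound, derives the rates and applies the results to the iTRAQ variance models. Section 3 gives the matching lower bounds, and Section 4 discusses limitations. Proofs are in the Appendices.

## 2. Estimation of the variance function

### 2.1. The model

Let the triples $(\mu_i,Y_{i1},Y_{i2})$, $i=1,\dots,N$, be independent, with

$$
\mu_i\sim G_i,\qquad Y_{ij}\mid\mu_i\sim N\big(\mu_i,h_0(\mu_i)\big),\quad j=1,2,\quad\text{independent}.\tag{1}
$$

Only the pairs $Y_i=(Y_{i1},Y_{i2})$ are observed. The $G_i$ are arbitrary distributions on a known interval, which we take to be $[-1,1]$ after a change of units. Put $G_0=N^{-1}\sum_iG_i$. This is the common distribution if the means are identically distributed, and their empirical distribution if they are fixed. The function $h_0$ belongs to a given class $\mathcal H$ of Borel functions from $[-1,1]$ to $[\alpha,\beta]$, where $0<\alpha<\beta<\infty$.

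For a distribution $\Pi$ of $(\mu,v)$ on $Q=[-1,1]\times[\alpha,\beta]$, define

$$
f(y\mid\mu,v)=\frac1{2\pi v}\exp\Big\{-\frac{(y_1-\mu)^2+(y_2-\mu)^2}{2v}\Big\},\qquad
g_\Pi(y)=\int f(y\mid\mu,v)\,d\Pi,
$$

and $\ell(\Pi)=\sum_i\log g_\Pi(Y_i)$. Let $\Pi_{h,G}$ be the law of $(\mu,h(\mu))$ when $\mu\sim G$.

By an MLE we mean any pair $(\hat h,\hat G)$ whose log likelihood is within $(\log N)^3$ of the supremum of $\ell(\Pi_{h,G})$ over $h\in\mathcal H$ and all $G$ on $[-1,1]$. Such pairs always exist, and exact maximizers are included. Write $\hat\Pi=\Pi_{\hat h,\hat G}$ and $\Pi_0=\Pi_{h_0,G_0}$.

### 2.2. The mixture approach of Mandel et al.

Theorem 1 of Mandel et al. (2013) concerns the case $G_i=G_0$ and $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$. Besides the bounds on the means and variances, it assumes that $h$ is continuous and that its values on the support of $G_0$ identify $\theta$. The conclusion is that $(\hat\theta,\hat G)$ is consistent. We read these assumptions in the usual way, with $\Theta$ compact and $h$ jointly continuous.

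### 2.3. Rates of convergence

Let $\|\cdot\|_G$ be the $L^2(G)$ norm, $W_1$ the Wasserstein distance, and $e_n(h)$ the uniform distance on $[-1,1]$ from $h$ to the polynomials of degree at most $n$. Set

$$
L=\frac{\log N}{\log\log N},\qquad \varepsilon_N=\frac{(\log N)^{3/2}}{\sqrt N}.
$$

**Theorem 1.** *Under model (1), for each $N\ge3$ there is an event $\Omega_N$ of probability at least $1-N^{-2}$ on which every MLE satisfies $W_1(\hat G,G_0)\le C/L$ and, for all $n\ge1$,*

$$
\begin{aligned}
\|\hat h-h_0\|_{G_0}&\le 2e_n(\hat h)+(Cn)^{n/2}\varepsilon_N^{1/2},\\
\|\hat h-h_0\|_{\hat G}&\le 2e_n(h_0)+(Cn)^{n/2}\varepsilon_N^{1/2}.
\end{aligned}\tag{2}
$$

*The constant $C$ depends only on $\alpha$ and $\beta$.*

If $\mathcal H$ is equicontinuous, then $\sup_{h\in\mathcal H}e_n(h)\to0$, so the MLE is consistent uniformly in $h_0$ and the $G_i$. In the setting of Section 2.2, the Borel–Cantelli lemma shows that, almost surely, every limit point of $\hat\theta$ gives the function $h_0$ on the support of $G_0$. Hence $\hat\theta\to\theta_0$, and the earlier theorem follows.

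The proof rests on the fact that $\{v-\hat h(\mu)\}^2$ has integral zero under $\hat\Pi$, while its integral under $\Pi_0$ is the squared loss. With duplicates, $\hat\Pi$ and $\Pi_0$ have nearly the same mixed moments, so the two integrals are close. No density or smoothness of $G_0$ is needed.

To obtain rates, fix $M>\beta$ and $\tau>0$, and consider three classes of functions from $[-1,1]$ to $[\alpha,\beta]$:

- $\mathcal C_s$, $s>0$: the derivatives up to order $m=\lceil s\rceil-1$ are bounded by $M$, and $|h^{(m)}(x)-h^{(m)}(z)|\le M|x-z|^{s-m}$.
- $\mathcal A_R$, $R>1$: $h$ is holomorphic and bounded by $M$ in the ellipse $|z-1|+|z+1|<R+R^{-1}$.
- $\mathcal E_\rho$, $\rho>0$: $h$ is entire and $|h(z)|\le M\exp(\tau|z|^\rho)$.

We also consider two optional conditions:

$$
|h_0(x)-h_0(z)|\ge\kappa|x-z|\quad\text{for all }x,z\in[-1,1],\tag{3}
$$

$$
G_0(I)\le D|I|\quad\text{for every interval }I\text{ of length }|I|\ge1/\log N.\tag{4}
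$$

Here $\kappa,D>0$. Condition (3) holds when the variance decreases with a slope bounded away from zero. Condition (4) holds for bounded densities and for evenly spaced fixed means.

**Table 1.** *Rates of convergence*

| Case | $\mathcal H$ contained in | Condition | Loss | Rate $r_N$ |
|---|---|---|---|---|
| (a) | $\mathcal C_s$ | none | $\Vert\hat h-h_0\Vert_{G_0}$ | $L^{-s}$ |
| (b) | $\mathcal C_s$, $s\ge1$ | (3) | $\Vert\hat h-h_0\Vert_{G_0}$ | $(\log N)^{-s}$ |
| (c) | $\mathcal A_R$ | none | $\Vert\hat h-h_0\Vert_{G_0}$ | $R^{-(1/2+o(1))L}$ |
| (d) | $\mathcal E_\rho$ | none | $\Vert\hat h-h_0\Vert_{G_0}$ | $N^{-1/(2\max(\rho,2))+o(1)}$ |
| (e) | $\mathcal E_\rho$ | (4) | $\Vert\hat h-h_0\Vert_\infty$ | $N^{-1/(\rho+\max(\rho,2))+o(1)}$ |
| (f) | any class | none | $W_1(\hat G,G_0)$ | $1/L$ |
| (g) | any class | (3) | $W_1(\hat G,G_0)$ | $1/\log N$ |

**Theorem 2.** *In each case of Table 1, for all large $N$, every MLE has loss at most $Cr_N$ on $\Omega_N$. The constant, the threshold for $N$ and the $o(1)$ terms depend only on $\alpha$, $\beta$ and the constants defining the class and the condition.*

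The estimator does not use conditions (3) and (4). It gains from them whenever they hold. Since the losses are bounded, the same rates hold in expectation.

### 2.4. An unrestricted variance function

The class $\mathcal H$ can be dispensed with. Let $\tilde\Pi$ maximize $\ell$ over all distributions on $Q$, as in the joint fit of Nandy, Ling and Ignatiadis (2026). Let $\tilde h$ minimize $\int\{v-p(\mu)\}^2d\tilde\Pi$ over the set $\mathcal P_N$ of polynomials of degree at most $L/2$ with $\|p\|_\infty\le2\beta$.

**Corollary 1.** *For $N\ge N_0(\alpha,\beta)$ and every Borel $h_0$ with values in $[\alpha,\beta]$, on $\Omega_N$,*

$$
\|\tilde h-h_0\|_{G_0}\le\min_{p\in\mathcal P_N}\|p-h_0\|_{G_0}+(\log\log N)^{-L/5}.
$$

Thus one estimator attains rates (a) and (c) for all $s$, $R$ and $M$. For fixed $G_0$, it is consistent even if $h_0$ is discontinuous.

### 2.5. An application to the iTRAQ variance models

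**Theorem 3.** *In the setting of Section 2.2, let $\theta_0$ be interior to $\Theta$. Suppose that $\dot h=\partial h/\partial\theta$ is jointly continuous for $\theta$ near $\theta_0$, and that $\int\dot h\dot h^{\mathsf T}dG_0$ is nonsingular at $\theta_0$. If $h_0$ is entire of order less than $2$, or $h_0(\mu)=b(\mu+d)^\gamma$ with $b>0$ and $d>1$, then $\hat\theta-\theta_0=O(\varepsilon_N)$ almost surely.*

In the original units, where the means are positive, Mandel et al. fit the forms

$$
e^{\theta_1}\mu^{\theta_2},\qquad e^{\theta_1+\theta_2\mu},\qquad e^{\theta_1+\theta_2\mu}+e^{\theta_3}.
$$

Theorem 3 covers the first two whenever $G_0$ has at least two support points. It covers the third when $\theta_2\ne0$ and there are at least three. Indeed, a nonzero real exponential sum with three terms, counted with multiplicity, has at most two zeros, and this gives both identification and nonsingularity. In all three models, (3) holds when $\theta_2\ne0$, so $\hat G$ converges at the rate $1/\log N$.

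## 3. Lower bounds

**Theorem 4.** *Let the means be identically distributed, $\kappa$ sufficiently small and $D$ sufficiently large. In each case of Table 1, take $\mathcal H$ to be the full class. There is $c>0$ such that, for all large $N$, every estimator has loss at least $cr_N$ with probability at least $1/4$ under some admissible $(h_0,G_0)$. The $o(1)$ terms may differ from those of Theorem 2.*

*Bounds (a) and (b) hold even when $G_0$ is known to be the semicircle law. Bound (e) holds also for the $L^2(G_0)$ loss. Bound (f) holds with a known constant $h_0$. Bound (g) holds for every known $h_0$ that is holomorphic near $[-1,1]$, with $c$ depending on $h_0$.*

Bound (f) is known [Wu and Yang (2020)] and is included for completeness. The constant $1/2$ in (c) and the change of exponent at $\rho=2$ come from confounding between $h_0$ and $G_0$. We show that a small translation of a Chebyshev polynomial of degree $K$ can be offset by a change of $G_0$ so that all mixed moments of order up to $2K-2$ in $\mu$ are preserved exactly.

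A parametric form alone does not guarantee a polynomial rate, so Theorem 3 needs assumptions beyond those of Section 2.2.

**Corollary 2.** *For each $s>0$ there is a one-parameter model in $\mathcal C_s$ that satisfies the assumptions of Section 2.2, with $G_0$ the semicircle law, in which the minimax rate for $\theta$ is $L^{-s}$. The MLE attains this rate.*

## 4. Discussion

The mixture likelihood is rate optimal over a wide range of variance classes, and its use does not require the peptide amounts to be a random sample. The orders in cases (a), (b), (f) and (g) are exact. In cases (c)–(e), the leading constant in the exponent is exact.

Theorem 3 falls short of $N^{-1/2}$ by the factor $(\log N)^{3/2}$ and gives no limit distribution. All results retain normality and known bounds on the means and variances. The constants have not been optimized and are not intended as numerical error bounds for a particular experiment.

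## Appendix A: Accuracy of the fitted moments

The constants $c,C>0$ may change from line to line. In this appendix they depend only on $\alpha$ and $\beta$. Write $H^2(\Pi,\Pi')=\int(\sqrt{g_\Pi}-\sqrt{g_{\Pi'}})^2$ and $T_j(\cos\phi)=\cos j\phi$. We use the following classical facts [DeVore and Lorentz (1993), Borwein and Erdélyi (1995)].

- *Jackson.* A function with Hölder-$s$ norm at most $M$ has $e_n\le C_sMn^{-s}$.
- *Bernstein.* If a function is holomorphic and bounded by $M$ in the ellipse with parameter $R$, its $j$th Chebyshev coefficient has modulus at most $2MR^{-j}$. Hence $e_n\le2MR^{-n}/(R-1)$.
- *Markov.* On $[-1,1]$, $|T_K'|\le K^2$ and $|T_K''|\le K^4$.
- *Remez.* If $\deg q\le n$ and $A\subset[-1,1]$ has measure $|A|>0$, then $\|q\|_\infty\le(8/|A|)^n\sup_A|q|$.

The first lemma is of a standard type. Its proof follows Ghosal and van der Vaart (2001) and, for nonidentical distributions, Zhang (2009).

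**Lemma 1.** *On an event $\Omega_N$ of probability at least $1-N^{-2}$, every $\Pi$ on $Q$ with $\ell(\Pi)\ge\ell(\Pi_0)-(\log N)^3$ satisfies $H(\Pi,\Pi_0)\le C\varepsilon_N$.*

*Proof.* On a small complex neighborhood of $Q$, $\operatorname{Re}(1/v)\ge1/(2\beta)$ and both $\mu$ and $1/v$ are bounded. Thus $|f(y\mid\mu,v)|\le Ce^{-c|y|^2}$ there. Put

$$
m_{jl}(\Pi)=\int T_j(\mu)\,T_l\Big(\frac{2v-\alpha-\beta}{\beta-\alpha}\Big)d\Pi\in[-1,1].
$$

Bernstein's bound in each variable gives, for some $r>1$,

$$
|g_\Pi(y)-g_{\Pi'}(y)|\le Ce^{-c|y|^2}\sum_{j,l\ge0}r^{-j-l}|m_{jl}(\Pi)-m_{jl}(\Pi')|.\tag{5}
$$

Partition the distributions on $Q$ according to the integers $\lfloor N^2m_{jl}\rfloor$, $j+l\le C\log N$. There are at most $\exp\{C(\log N)^3\}$ cells. By (5), densities in one cell differ by at most $b(y)=CN^{-2}e^{-c|y|^2}$.

Suppose a cell contains some $\Pi$ with $H(\Pi,\Pi_0)>t$. The function $u=g_\Pi+b$ dominates all densities in that cell. Since $g_0=g_{\Pi_0}$ is the average of the densities of the $Y_i$, the arithmetic–geometric mean inequality gives

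$$
E\prod_{i=1}^N\sqrt{\frac{u(Y_i)}{g_0(Y_i)}}\le\Big(\int\sqrt{ug_0}\Big)^N\le\Big(1-\frac{t^2}2+\frac CN\Big)^N.
$$

The probability that some member of the cell meets the likelihood condition is therefore at most $\exp\{(\log N)^3/2-Nt^2/2+C\}$. Take $t$ to be a large multiple of $\varepsilon_N$ and sum over these cells. ∎

The next lemma uses unbiased estimation of functions of a normal mean, as in Stefanski (1989) and Stefanski, Novick and Devanarayan (2005).

**Lemma 2.** *For $\Pi,\Pi'$ on $Q$, integer $j\ge0$ and real $l\ge0$,*

$$
\Big|\int\mu^jv^l\,d(\Pi-\Pi')\Big|\le C^{j+l+1}\sqrt{j!}\,H(\Pi,\Pi').
$$

*Proof.* Given $(\mu,v)$, the sample mean $\bar Y\sim N(\mu,v/2)$ and the sample variance $S^2\sim v\chi^2_{(1)}$ of a pair are independent. The statistic $V_l=\sqrt\pi\,S^{2l}/\{2^l\Gamma(l+1/2)\}$ has mean $v^l$, and Stirling's formula gives $EV_l^2\le C^{l+1}$. By the Hermite identity,

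$$
U=\sum_{0\le i\le j/2}\frac{j!}{i!\,(j-2i)!}\Big(-\frac14\Big)^i\,\bar Y^{j-2i}\,V_{i+l}
$$

has mean $\mu^jv^l$. We have $E\bar Y^{2m}\le C^mm!$ and $j!/\{i!\,i!\,(j-2i)!\}\le3^j$. The triangle inequality then gives $(EU^2)^{1/2}\le C^{j+l+1}\sqrt{j!}$, uniformly on $Q$. Finally, by the Cauchy–Schwarz inequality,

$$
\Big|\int U(g_\Pi-g_{\Pi'})\Big|\le H(\Pi,\Pi')\Big\{2\int U^2(g_\Pi+g_{\Pi'})\Big\}^{1/2}.\qquad∎
$$

For $P=\sum c_{jl}\mu^jv^l$, define $\nu(P)=\max_{j,l}|c_{jl}|\sqrt{j!}$. If $P$ has total degree at most $n\ge1$ and degree $k$ in $\mu$, expansion in Chebyshev polynomials shows that

$$
\nu(P)\le C^n\sqrt{k!}\,\sup_Q|P|.\tag{6}
$$

Let $P_1,P_2$ have total degree at most $n$. Lemmas 1 and 2 and the inequality $(i+j)!\le2^{i+j}i!\,j!$ give, on $\Omega_N$,

$$
\Big|\int P_1P_2\,d(\hat\Pi-\Pi_0)\Big|\le C^n\varepsilon_N\,\nu(P_1)\,\nu(P_2).\tag{7}
$$

Take $P_1=P_2=P$ and use $|\sqrt x-\sqrt z|\le\sqrt{|x-z|}$. For every bounded Borel $F$ on $Q$, this yields

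$$
\big|\|F\|_{\hat\Pi}-\|F\|_{\Pi_0}\big|\le2\sup_Q|F-P|+C^n\varepsilon_N^{1/2}\nu(P).\tag{8}
$$

These inequalities hold simultaneously for all the functions involved, which may therefore depend on the data. They also hold with $\tilde\Pi$ in place of $\hat\Pi$.

## Appendix B: Convergence rates of the MLE

We work on $\Omega_N$. If $n=(\lambda+o(1))L$ with $\lambda>0$, then

$$
n!=N^{\lambda+o(1)},\qquad C^n=N^{o(1)}.\tag{9}
$$

**Proof of Theorem 1.** Let $p$ be a best approximation of degree at most $n$ to $\hat h$, so that $\|p\|_\infty\le2\beta$. Apply (8) and (6) to $F=v-\hat h(\mu)$ and $P=v-p(\mu)$. Since $\|F\|_{\hat\Pi}=0$ and $\|F\|_{\Pi_0}=\|\hat h-h_0\|_{G_0}$, the first bound in (2) follows. The second follows in the same way from $F=v-h_0(\mu)$.

Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and take $n=\lfloor L/2\rfloor$. Jackson's theorem, (6) and (7) with $P_2=1$ give

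$$
\Big|\int\varphi\,d(\hat G-G_0)\Big|\le C/n+C^n\sqrt{n!}\,\varepsilon_N.
$$

The last term is $N^{-1/4+o(1)}$ by (9). Taking the supremum over $\varphi$ bounds $W_1$. ∎

**Proof of Theorem 2.** Case (f) is part of Theorem 1.

*Cases (a) and (c).* Take $n=\lfloor L/2\rfloor$. Since $L^L=N(\log\log N)^{-L}$, for large $N$,

$$
(Cn)^{n/2}\varepsilon_N^{1/2}\le C^{L}(\log N)^{3/4}(\log\log N)^{-L/4}\le\tfrac12(\log\log N)^{-L/5}.\tag{10}
$$

This is $o(R^{-L})$ for every $R>1$. Now use Jackson's or Bernstein's bound in (2).

*Case (b).* By (3), $h_0$ has an inverse on its range, with Hölder-$s$ norm at most $C$. Extend the inverse to a function $u$ on $[\alpha,\beta]$ by its Taylor polynomials of order $\lceil s\rceil-1$ at the endpoints. Extend $\hat h$ in the same way to the range of $u$. Put

$$
F_1=\hat h(u(v))-v,\qquad F_2=u(v)-\mu.
$$

As $s\ge1$, both $u$ and $\hat h\circ u$ have Hölder-$s$ norm at most $C$. Each $F_i$ is therefore within $Cn^{-s}$ of a polynomial of total degree at most $n$ whose degree in $\mu$ is at most one. By (6), these polynomials have $\nu\le C^n$. For $n=\lceil c\log N\rceil$ with $c$ small, the right side of (8) is then at most $\eta=C(\log N)^{-s}$.

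Under $\Pi_0$, we have $F_1=\hat h(\mu)-h_0(\mu)$ and $F_2=0$. Under $\hat\Pi$, we have $|F_1|=|\hat h(u(v))-\hat h(\mu)|\le C|F_2|$. Hence

$$
\|\hat h-h_0\|_{G_0}\le\|F_1\|_{\hat\Pi}+\eta\le C\|F_2\|_{\hat\Pi}+\eta\le C\eta.
$$

*Case (g).* Extend $h_0^{-1}$ to a $\kappa^{-1}$-Lipschitz map $u:[\alpha,\beta]\to[-1,1]$. The argument for $F_2$ gives $\|u(v)-\mu\|_{\hat\Pi}\le C/\log N$. For 1-Lipschitz $\varphi$ with $\varphi(0)=0$,

$$
\int\varphi\,d(\hat G-G_0)=\int\{\varphi(\mu)-\varphi(u(v))\}\,d\hat\Pi+\int\varphi(u(v))\,d(\hat\Pi-\Pi_0).
$$

The first term has modulus at most $C/\log N$. So does the second, by (7), after approximating $\varphi\circ u$ by a polynomial in $v$ of degree $\lceil c\log N\rceil$.

*Case (d).* Cauchy's estimate on the circle of radius $j^{1/\rho}$ bounds the $j$th Taylor coefficient of a member of $\mathcal E_\rho$ by $C^{j+1}(j!)^{-1/\rho}$. Let $p$ and $p_0$ be the Taylor polynomials of degree $n$ of $\hat h$ and $h_0$ at zero. With $\sigma=\max(1/2-1/\rho,0)$,

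$$
\|\hat h-p\|_\infty+\|h_0-p_0\|_\infty\le C^n(n!)^{-1/\rho},\qquad \nu(v-p)\le C^n(n!)^\sigma.\tag{11}
$$

Apply (8) to $F=v-\hat h$ and $P=v-p$ with $n=\lceil L/2\rceil$. By (9), the loss is at most $N^{o(1)}\{N^{-1/(2\rho)}+N^{\sigma/2-1/4}\}$, which is the stated rate.

*Case (e).* Take $n=\lceil\lambda L\rceil$ with $\lambda=\rho/\{\rho+\max(\rho,2)\}$, and put $q=p-p_0$. If $q=0$, then (11) suffices. Otherwise let

$$
A=\{\mu\in[-1,1]:|q(\mu)|\le(32D)^{-n}\|q\|_\infty\}.
$$

This set is a union of at most $n+1$ intervals, and Remez's inequality gives $|A|\le1/(4D)$. By (4), for large $N$,

$$
G_0(A)\le D\{|A|+(n+1)/\log N\}\le1/2.
$$

Thus $\|q\|_\infty^2\le C^n\|q\|_{G_0}^2$. On the other hand,

$$
\|q\|_{G_0}^2=\int(h_0-p_0)q\,dG_0+\int(p-\hat h)q\,d\hat G+\int(v-p)q\,d(\hat\Pi-\Pi_0).
$$

Bound these terms by (6), (7) and (11), and divide by $\|q\|_\infty$. Adding the approximation errors in (11) gives

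$$
\|\hat h-h_0\|_\infty\le C^n\{(n!)^{-1/\rho}+\varepsilon_N(n!)^{\sigma+1/2}\}.
$$

By (9), both terms are $N^{-\lambda/\rho+o(1)}$. ∎

**Proof of Corollary 1.** By (6), (8) and (10), the norms $\|v-p\|_{\tilde\Pi}$ and $\|h_0-p\|_{G_0}$ differ by at most $\frac12(\log\log N)^{-L/5}$ for every $p\in\mathcal P_N$. The polynomial $\tilde h$ minimizes the first norm. ∎

**Proof of Theorem 3.** Almost surely, $\Omega_N$ holds for all large $N$, $\hat\theta\to\theta_0$, and $\hat G\to G_0$ weakly. If $h_0$ is entire of order less than 2, put $F(\mu,v)=v-h_0(\mu)$. In the remaining case $\gamma\ne0$, and we put

$$
F(\mu,v)=v^{1/|\gamma|}\{(v/b)^{1/\gamma}-\mu-d\}.
$$

In both cases $F$ vanishes on the graph of $h_0$, and $a(\mu)=\partial_vF(\mu,h_0(\mu))$ is continuous and never zero.

Choose a fixed vector $w$ of polynomials so close to $\dot h(\theta_0,\cdot)/a$ that $J=\int wa\,\dot h(\theta_0,\cdot)^{\mathsf T}dG_0$ is invertible. Apply Lemma 2 term by term to $wF$. In the power case there are finitely many terms, all with nonnegative powers of $v$. In the entire case the bounds are summable, because $\sum_jC^j(j!)^{1/2-1/\rho}<\infty$ for $\rho<2$. Since $\int wF\,d\Pi_0=0$, we obtain

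$$
O(\varepsilon_N)=\int w(\mu)F\big(\mu,h(\hat\theta,\mu)\big)\,d\hat G=\{J+o(1)\}(\hat\theta-\theta_0).
$$

The last equality follows by integrating the derivative along the segment from $\theta_0$ to $\hat\theta$ and using consistency. ∎

## Appendix C: Construction of the lower bounds

We use the two-point method. Suppose that $(h_+,G_+)$ and $(h_-,G_-)$ give densities with $H\le1/(2\sqrt N)$. The laws of the two samples are then within $1/2$ in total variation. If every estimate has losses summing to at least $2d$ under the two pairs, it follows that any estimator has loss at least $d$ with probability at least $1/4$ under one of them. We call $2d$ the separation.

Put $v_*=(\alpha+\beta)/2$, $\Pi_\pm=\Pi_{h_\pm,G_\pm}$ and $\Delta_{jl}=\int\mu^j(v-v_*)^l\,d(\Pi_+-\Pi_-)$.

**Lemma 3.** *If $|v-v_*|\le\delta$ under both $\Pi_\pm$, and $\delta$ is small enough, then*

$$
H(\Pi_+,\Pi_-)\le\sum_{j,l\ge0}\frac{C^{j+l+1}}{\sqrt{j!}}\,|\Delta_{jl}|.
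$$

*The terms with $j\ge j_0$ and $l\ge l_0$ contribute at most $C^{j_0+1}(C\delta)^{l_0}/\sqrt{j_0!}$.*

*Proof.* Choose $r>0$ so that $\operatorname{Re}(1/v)\ge0.9/v_*$ and $|1/v|\le1.1/v_*$ on the complex disc $|v-v_*|\le r$. On this disc, for all complex $\mu$,

$$
|f(y\mid\mu,v)|\le C\exp(-0.4|y|^2/v_*+C|\mu|^2).
$$

Cauchy's estimate with radii $\sqrt j$ and $r$ bounds the Taylor coefficient of $\mu^j(v-v_*)^l$ by $C^{j+l+1}(j!)^{-1/2}e^{-0.4|y|^2/v_*}$. For $\delta\le r/2$ the series can be integrated term by term, and also $g_{\Pi_+}(y)\ge ce^{-0.6|y|^2/v_*}$. The first claim follows from $H^2\le\int(g_{\Pi_+}-g_{\Pi_-})^2/g_{\Pi_+}$. The second follows from $|\Delta_{jl}|\le2\delta^l$ and $(j_0+i)!\ge j_0!\,i!$. ∎

**Proof of Theorem 4.** Throughout, $K$ is a large integer. We first check membership in the analytic classes. For $0\le t\le K^{-4}$, let

$$
h(z)=v_*\pm\delta T_K(z-t).
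$$

On $[-1,1]$, $|T_K(z-t)|\le\cosh(K\sqrt{2t})\le2$. On the ellipse with parameter $R$, it is at most $(R+Ct)^K\le CR^K$. On the whole plane, it is at most $(2|z|+3)^K\le C^K(K!)^{1/\rho}e^{\tau|z|^\rho}$. Consequently,

$$
h\in\mathcal A_R\ \text{ for }\ \delta=cR^{-K},\qquad h\in\mathcal E_\rho\ \text{ for }\ \delta=c^K(K!)^{-1/\rho}.\tag{12}
$$

*Step 1: oscillating perturbations.* Let $G_*$ have the semicircle density $(2/\pi)\sqrt{1-\mu^2}$. For a fixed integer $k\ge0$, put $\psi_K(\mu)=(1-\mu^2)^kT_K(\mu)$.

Substitute $\mu=\cos\phi$. An odd power of $\cos K\phi$ contains only frequencies of at least $K$, while $\cos^j\phi\,\sin^{2kl+2}\phi$ has degree $j+2kl+2$. Hence

$$
\int\mu^j\{\psi_K^l-(-\psi_K)^l\}\,dG_*=0\quad\text{if }l\text{ is even or }j+2kl+2<K.\tag{13}
$$

The same substitution shows that $\|\psi_K\|_{G_*}$ is a positive constant for $K>2k+1$.

Each application of $d/d\mu=-(\sin\phi)^{-1}d/d\phi$ lowers the power of $\sin\phi$ by at most two and contributes a factor of at most $CK$. Thus $\|\psi_K^{(i)}\|_\infty\le CK^i$ for $i\le k$. For $k=\lceil s\rceil$, interpolation bounds the Hölder-$s$ norm of $\psi_K$ by $CK^s$. In the next three cases, $G_\pm=G_*$ and the separation is of order $\delta$.

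For (a), take $k=\lceil s\rceil$, $\delta=cK^{-s}$ and $h_\pm=v_*\pm\delta\psi_K$. By (13), a nonzero $\Delta_{jl}$ has $j\ge K/3$ or $l\ge K/(6k)$. Lemma 3 gives $H\le K^{-cK}$. Any $K\in[CL,2CL]$ with $C$ large proves the bound.

For (b), use the same $k$ and $\delta$ with $h_\pm=v_*+2\kappa\mu\pm\delta\psi_K$. For small $\kappa$ and $c$, both functions belong to $\mathcal C_s$ and satisfy (3). By (13), applied in the coordinates $(\mu,v-v_*-2\kappa\mu)$, the two laws agree on all polynomials of total degree less than $(K-2)/(2k)$. Then (5) gives $H^2\le\int|g_{\Pi_+}-g_{\Pi_-}|\le Ce^{-cK}$. Take $K=\lceil C\log N\rceil$.

For (e) with $\rho\le2$, take $k=0$ and $h_\pm=v_*\pm\delta T_K$, with $\delta$ from (12). A nonzero $\Delta_{jl}$ has $j\ge K-2$ and $l\ge1$, so $H\le C^K(K!)^{-1/2-1/\rho}$. By (9), some $K=\{\rho/(\rho+2)+o(1)\}L$ makes $H\le1/(2\sqrt N)$. For this $K$, $\delta=N^{-1/(\rho+2)+o(1)}$.

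*Step 2: translations.* This step proves (c), and also (d) and (e) for $\rho>2$. Put

$$
t=K^{-4},\qquad h_+(\mu)=v_*+\delta T_K(\mu),\qquad h_-(\mu)=v_*+\delta T_K(\mu-t),
$$

with $\delta$ from (12). Let $B=\{x\in[-1,1]:|T_K(x)|\le1/2\}$.

On $B$, we have $|T_K'(\cos\phi)|=K|\sin K\phi|/\sin\phi\ge K\sqrt3/2$. By Markov's bounds, $B$ lies at distance at least $1/(2K^2)$ from $\pm1$, and $T_K'$ changes by at most one over a distance $t$. Therefore

$$
\frac{T_K(x)-T_K(x-t)}{tT_K'(x)}\quad\text{and}\quad\frac{T_K(x+t)-T_K(x)}{tT_K'(x)}\quad\text{lie in }[1/2,2]\text{ for }x\in B.\tag{14}
$$

Define $w(\mu)=|T_K(\mu)-T_K(\mu-t)|^{-1}$ on $B\cup(B+t)$.

For $|u|\le1/2$, let $x_1,\dots,x_K\in B$ be the solutions of $T_K(x)=u$. By (14), the polynomial $\omega(x)=\{T_K(x)-u\}\{T_K(x-t)-u\}$ has the $2K$ distinct roots $x_i$ and $x_i+t$, and

$$
\frac1{\omega'(x_i)}=-\frac{w(x_i)}{|T_K'(x_i)|},\qquad \frac1{\omega'(x_i+t)}=\frac{w(x_i+t)}{|T_K'(x_i)|}.
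$$

The coefficient of $x^{2K-1}$ in Lagrange's interpolation formula shows that $\sum_{\omega(x)=0}x^j/\omega'(x)=0$ for $j\le2K-2$. Thus

$$
\sum_{i=1}^K\frac{x_i^j\,w(x_i)}{|T_K'(x_i)|}=\sum_{i=1}^K\frac{(x_i+t)^j\,w(x_i+t)}{|T_K'(x_i)|}.
$$

Multiply by $u^l$, integrate over $|u|\le1/2$, and substitute $u=T_K(x)$ on each of the $K$ branches. For $j\le2K-2$ and all integers $l\ge0$, this gives

$$
\int_B\mu^jT_K(\mu)^lw(\mu)\,d\mu=\int_{B+t}\mu^jT_K(\mu-t)^lw(\mu)\,d\mu.\tag{15}
$$

Let $Z$ be the common value for $j=l=0$. Give $G_+$ and $G_-$ the densities $w1_B/Z$ and $w1_{B+t}/Z$. Then (15) says that $\Delta_{jl}=0$ whenever $j\le2K-2$. Lemma 3 gives $H\le C^K/\sqrt{(2K-1)!}\le C^K/K!$. By (9), some $K=(1/2+o(1))L$ makes $H\le1/(2\sqrt N)$.

It remains to bound the densities and the separation. By (14), $w\le C/(tK)$ on $B\cup(B+t)$. The set

$$
B_0=\{\mu:|\mu|\le1/2,\ |T_K(\mu)|\le1/4\}
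$$

has measure at least $c$, and $|T_K'|$ is of order $K$ on it. Hence $B_0\subset B\cap(B+t)$, and $w$ is of order $1/(tK)$ on $B_0$. It follows that $Z$ is of order $1/(tK)$. Both densities are therefore bounded by an absolute constant, so (4) holds, and both are at least $c$ on $B_0$. For any estimate $h$,

$$
\|h-h_+\|_{G_+}+\|h-h_-\|_{G_-}\ge c\Big\{\int_{B_0}(h_+-h_-)^2d\mu\Big\}^{1/2}\ge c\,\delta K^{-3}.
$$

By (12), this is $R^{-(1/2+o(1))L}$ in $\mathcal A_R$ and $N^{-1/(2\rho)+o(1)}$ in $\mathcal E_\rho$.

*Step 3: concentrated means.* For (d) with $\rho\le2$, let $G_+=G_-$ put mass $1/2$ at each of $\pm t$, and take $h_\pm=v_*\pm c\mu$. Then $\Delta_{jl}=0$ unless both indices are odd, and $|\Delta_{jl}|\le2t^{j+l}$. Lemma 3 gives $H\le Ct^2$ for small $t$. The separation is of order $t$, and we take $t$ to be a small multiple of $N^{-1/4}$.

*Step 4: the mixing distribution.* Give $G_\pm$ the densities $\{1\pm T_K(\mu)\}/\{\pi\sqrt{1-\mu^2}\}$. Their moments of order less than $K$ agree. Their distribution functions differ at $\cos\phi$ by $2|\sin K\phi|/(\pi K)$, so $W_1(G_+,G_-)\ge c/K$.

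For (f), take $h_\pm=v_*$. Lemma 3 gives $H\le C^K/\sqrt{K!}$, and $K=\lceil2L\rceil$ suffices.

For (g), take $h_\pm=h_0$, holomorphic near $[-1,1]$. Then $g_{\Pi_+}(y)-g_{\Pi_-}(y)$ is the $K$th Chebyshev coefficient of $\mu\mapsto f(y\mid\mu,h_0(\mu))$. As in Lemma 1, its modulus is at most $Ce^{-cK-c|y|^2}$. Hence $H^2\le Ce^{-cK}$, and $K=\lceil C\log N\rceil$ suffices. ∎

**Proof of Corollary 2.** Take $k=\lceil s\rceil$. The functions $\psi_{2^i}$ with $2^i>4k+2$ are orthogonal in $L^2(G_*)$ and have a common norm. For these $i$, put $t_i=c2^{-is}$ and define

$$
h(0,\cdot)=v_*,\qquad h(\pm t_i,\cdot)=v_*\pm t_i\psi_{2^i}.
$$

Interpolate linearly in $\theta$ between neighboring points. The resulting model is jointly continuous, has a compact parameter interval, and lies in $\mathcal C_s$ by convexity.

The expansion of $h(\theta,\cdot)-v_*$ in the $\psi_{2^i}$ has at most two nonzero coefficients, and they sum to $\theta$. Therefore

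$$
|\theta-\theta'|\le C\|h(\theta,\cdot)-h(\theta',\cdot)\|_{G_*}.
$$

This proves identification and, by Theorem 2(a), the upper bound. The lower bound is the construction for (a) in Step 1, with $K$ a power of two. ∎
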